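\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eur}{\mathrm{e}}

\title[Monitored Haar products via principal minors]
{The double-scaling limit of monitored Haar products via principal minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a product of $L$ independent $N\times N$ Haar unitary or orthogonal
matrices, each followed by a projection of corank one. Lee proved that, when
$L/N\to\tau<\infty$, the distribution of its squared singular values tends to
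the free multiplicative Poisson law, whose moments are given by Beenakker's
Erlang formula. We give a short proof that treats both ensembles together and
yields almost sure convergence. Every principal minor of the Gram matrix is a
product of independent beta variables, and Laplace's method, applied to the
characteristic polynomial, produces the $S$-transform of the limit. A separate
short argument recovers the $O(N^{-1})$ error bound for the moments, centered
at their limiting values for the parameter $L/N$.
\end{abstract}
\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

In a monitored quantum system with $N$ channels, random scattering alternates
with a measurement that removes one channel. The amplitude that survives $L$
rounds is
\[
  B_L=(PS_L)\cdots(PS_1),
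\]
where $P$ is an orthogonal projection of rank $N-1$ and the $S_n$ are
independent Haar matrices in $U(N)$ or in $O(N)$. The transmission
probabilities of the system are the eigenvalues of $B_L^\dagger B_L$.

Beenakker \cite{Beenakker} studied the regime $L/N\to\tau$. On the basis of the
first six cases, he conjectured that the $p$-th moment of the transmission
probabilities tends to
\begin{equation}\label{eq:erlang}
  m_p(\tau)=\eur^{-p\tau}\frac{G_p(\tau)}{(p-1)!},
  \qquad
  G_p(\tau)=(1-\tau)(p-1)!\sum_{k=0}^{p-1}\frac{(p\tau)^k}{k!}+\tau^pp^{p-1}.
\end{equation}
Lee \cite{Lee} proved the conjecture by showing that the empirical spectral
distribution converges in probability to the free multiplicative Poisson law
$\mu_\tau$, which has $S$-transform $\exp(\tau/(1+z))$. That proof follows all
the trace moments as the factors are added. It combines a combinatorial
expansion of their increments, Wick formulas on the complex and real spheres, a
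trace-norm Lipschitz estimate, a tensorized Poincar\'e inequality, and an
inductive comparison with a system of differential equations. The real model
with $\tau=1$ also appears in the analysis of the Kaczmarz algorithm
\cite{Beenakker,DeSa}.

We prove the same theorem without any of these steps. In place of the power
sums of the eigenvalues we use their elementary symmetric functions $e_k$. Each
$e_k$ is a sum of principal minors, and each minor is exactly a product of $L$
independent beta variables. This gives
\begin{equation}\label{eq:intro}
  \E e_k=\binom Nk\Bigl(1-\frac kN\Bigr)^L,
  \qquad
  \E e_k\cdot\E e_k^{-1}=O(1),
\end{equation}
where the second estimate holds for $L=O(N)$ and $k/N$ bounded away from $1$.
Thus $e_k$ is unlikely to be much larger or much smaller than its mean. For
$s>0$, the sum $\det(I+sB_L^\dagger B_L)=\sum_ks^ke_k$ is therefore dominated
by the same indices as its expectation. These are the indices $k\approx xN$,
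where
\[
  s=\frac{x}{1-x}\exp\Bigl(\frac{\tau}{1-x}\Bigr).
\]
This critical point equation is the formula for the $S$-transform, evaluated at
$-x$. In particular, the limit law need not be known in advance.

The ingredients have a history. The factorization of volumes under isotropic
random matrices is Newman's method for computing Lyapunov exponents
\cite{Newman}. See Forrester \cite{Forrester} and Reddy \cite{Reddy} for
truncated Haar matrices, where beta variables appear, and Hanin--Paouris
\cite{HaninPaouris} for Gaussian products of growing dimension. The formula for
$\E e_k$ is an instance of finite free multiplicative convolution \cite{MSS}.
The relation between the coefficients and the zero distribution of real-rooted
polynomials is developed in \cite{VFO,AFPU,JKM}. In particular,
Jalowy--Kabluchko--Marynych \cite{JKM} view the normalized coefficients as a
probability distribution and explain the relation by Laplace's method, as we
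do. The zeros of the expected characteristic polynomial, which here is
$(N^{-1}z\,\partial_z)^L(z-1)^N$, fall under their results on repeated
differentiation; see also \cite{Kabluchko}. What we add is the second estimate
in \eqref{eq:intro} and its use to pass from the expected polynomial to the
random one. No result of these papers is assumed below.

Section~\ref{sec:setup} contains the statements. Section~\ref{sec:erlang}
computes the moments, and Section~\ref{sec:double} proves the limit theorem.
Section~\ref{sec:rate} is a supplement, not needed for the limit theorem, which
recovers the bias and variance bounds obtained in the course of Lee's proof.
The fixed-length and free small-loss limits of \cite{Lee} are neither used nor
reproved.

%-----------------------------------------------------------------------
\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

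Let $\F$ be $\R$ or $\C$, and put $\beta=\dim_\R\F$. For each $N$, let
$(M_n,u_n)_{n\ge1}$ be independent pairs, where $u_n$ is uniform on the unit
sphere of $\F^N$ and $M_n$ is an $N\times N$ matrix over $\F$ with
\begin{equation}\label{eq:model}
  M_n^\dagger M_n=I-u_nu_n^\dagger .
\end{equation}
Set $B_0=I$ and $B_L=M_L\cdots M_1$. The unitary and orthogonal monitored
products are of this form: if $P=I-vv^\dagger$, take $M_n=PS_n$ and
$u_n=S_n^\dagger v$. So are products of random projections,
$M_n=I-u_nu_n^\dagger$.

Let $\lambda_1,\ldots,\lambda_N\in[0,1]$ be the eigenvalues of
$B_L^\dagger B_L$, and write
\[
  \mu_{N,L}=\frac1N\sum_{i=1}^N\delta_{\lambda_i},
  \qquad \tr=\frac1N\Tr .
\]
For a probability measure $\rho$ on $[0,1]$ and for $\tau\ge0$, define
\[
  \psi_\rho(z)=\int\frac{z\lambda}{1-z\lambda}\,d\rho(\lambda),
  \qquad
  \chi_\tau(w)=\frac{w}{1+w}\exp\Bigl(\frac{\tau}{1+w}\Bigr).
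\]
The function $\psi_\rho$ is analytic on $\C\setminus[1,\infty)$, and for
$p\ge1$ its $p$-th Taylor coefficient at $0$ is the $p$-th moment of $\rho$.
The $S$-transform is $S_\rho(z)=\frac{1+z}{z}\psi_\rho^{-1}(z)$. Thus
$S_\rho(z)=\exp(\tau/(1+z))$ means precisely that
\begin{equation}\label{eq:S}
  \psi_\rho(\chi_\tau(w))=w\qquad\text{for all $w$ near $0$}.
\end{equation}

\begin{theorem}[Erlang moments]\label{thm:erlang}
Let $\tau\ge0$. If a probability measure $\rho$ on $[0,1]$ satisfies
\eqref{eq:S}, then for every $p\ge1$ its $p$-th moment is the number
$m_p(\tau)$ in \eqref{eq:erlang}. In particular, there is at most one such
measure.
\end{theorem}

\begin{theorem}[Double-scaling limit]\label{thm:main}
For each $\tau\in[0,\infty)$ there is a probability measure $\mu_\tau$ on
$[0,1]$ with $S$-transform $\exp(\tau/(1+z))$. In the model \eqref{eq:model},
over either field, if $L_N/N\to\tau$, then
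\[
  \mu_{N,L_N}\longrightarrow\mu_\tau\qquad\text{weakly, almost surely,}
\]
however the models for different $N$ are coupled. Moreover, for all positive
integers $p$ and $\alpha_1,\ldots,\alpha_r$,
\[
  \tr\bigl(B_{L_N}^\dagger B_{L_N}\bigr)^p\xrightarrow{L^2}m_p(\tau),
  \qquad
  \E\prod_{i=1}^r\tr\bigl(B_{L_N}^\dagger B_{L_N}\bigr)^{\alpha_i}
  \longrightarrow\prod_{i=1}^rm_{\alpha_i}(\tau).
\]
\end{theorem}

These two statements contain \cite[Theorems~3, 4 and~18, Corollary~21]{Lee}.
The supplementary estimate is the following.

\begin{proposition}[Error bound]\label{prop:rate}
There is an absolute constant $K$ such that, in the model \eqref{eq:model}, for
all $N\ge1$, $L\ge0$ and $p\ge1$,
\[
  \E\bigl|\tr(B_L^\dagger B_L)^p-m_p(L/N)\bigr|^2
  \le\frac{16^p\,\eur^{KL/N}}{N^2}.
\]
For fixed $p$ and bounded $L/N$, the bias relative to $m_p(L/N)$ is therefore
$O(N^{-1})$ and the variance is $O(N^{-2})$.
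\end{proposition}

%-----------------------------------------------------------------------
\section{Lagrange inversion and the Erlang formula}\label{sec:erlang}
%-----------------------------------------------------------------------

As in \cite{Lee}, the moments come from Lagrange inversion \cite{Gessel}: if
$f$ and $\varphi$ are power series, $\varphi(0)\ne0$ and $v=z\varphi(v)$, then
$[z^p]f(v)=\frac1p[v^{p-1}]f'(v)\varphi(v)^p$ for $p\ge1$. A change of variable
shortens the computation.

\begin{proof}[Proof of Theorem~\ref{thm:erlang}]
Put $v=\psi_\rho(z)/(1+\psi_\rho(z))$. Then $\psi_\rho(z)=v/(1-v)$, and
\eqref{eq:S} becomes $v=z\eur^{\tau(v-1)}$. Hence the $p$-th moment of $\rho$
is
\[
  \frac1p[v^{p-1}]\frac{\eur^{p\tau(v-1)}}{(1-v)^2}
  =\eur^{-p\tau}\sum_{k=0}^{p-1}\Bigl(1-\frac kp\Bigr)\frac{(p\tau)^k}{k!}.
\]
This equals \eqref{eq:erlang}, because a shift of the index gives
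\[
  \sum_{k=0}^{p-1}\frac kp\,\frac{(p\tau)^k}{k!}
  =\tau\sum_{k=0}^{p-1}\frac{(p\tau)^k}{k!}-\frac{\tau^pp^{p-1}}{(p-1)!}.
\]
A probability measure on $[0,1]$ is determined by its moments.
\end{proof}

%-----------------------------------------------------------------------
\section{The double-scaling regime}\label{sec:double}
%-----------------------------------------------------------------------

\subsection{Principal minors}

For $J\subseteq\{1,\ldots,N\}$, let $\Delta_J\ge0$ be the principal minor of
$B_L^\dagger B_L$ with rows and columns in $J$, with $\Delta_\varnothing=1$.
Then
\begin{equation}\label{eq:charpoly}
  \prod_{i=1}^N(1+s\lambda_i)=\sum_{k=0}^Ns^ke_k,
  \qquad e_k=\sum_{|J|=k}\Delta_J .
\end{equation}

\begin{lemma}\label{lem:minors}
For $0\le k\le N$ we have $\E e_k=\binom Nk(1-k/N)^L$, where $0^0=1$. For
$1\le k\le N-3$,
\[
  \E e_k\cdot\E e_k^{-1}\le\Bigl(1+\frac{2}{N-k-2}\Bigr)^L .
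\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Fix $J$ with $|J|=k\ge1$, and let $V_n$ consist of
the columns of $B_n$ indexed by $J$. Thus $V_0^\dagger V_0=I_k$,
$V_n=M_nV_{n-1}$ and $\Delta_J=\det(V_L^\dagger V_L)$. By Gram--Schmidt, write
$V_{n-1}=WR$, where $W$ has $k$ orthonormal columns and $R$ is square. By
\eqref{eq:model}, $V_n^\dagger V_n=R^\dagger(I_k-W^\dagger u_nu_n^\dagger W)R$,
so
\[
  \det(V_n^\dagger V_n)=X_n\det(V_{n-1}^\dagger V_{n-1}),
  \qquad X_n=1-\|W^\dagger u_n\|^2 .
\]
Given the first $n-1$ pairs, $W$ is fixed and $u_n$ is uniform. So $X_n$ is
conditionally distributed as the squared length $X$ of the last $N-k$
coordinates of a uniform unit vector. Hence $\Delta_J=X_1\cdots X_L$ is a
product of independent copies of $X$. Since $\E X=1-k/N$, the first claim
follows.

For $1\le k\le N-3$, the variable $X$ has the beta law with parameters
$a=\beta(N-k)/2>1$ and $b=\beta k/2$. Therefore
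\[
  \E X\cdot\E X^{-1}=\frac{a}{a+b}\cdot\frac{a+b-1}{a-1}
  \le1+\frac1{a-1}\le1+\frac2{N-k-2}.
\]
The inequality between the harmonic and arithmetic means gives
$e_k^{-1}\le\binom Nk^{-2}\sum_{|J|=k}\Delta_J^{-1}$. Taking expectations, we
get $\E e_k\cdot\E e_k^{-1}\le(\E X\cdot\E X^{-1})^L$.
\end{proof}

Different minors are dependent, but the lemma uses only the law of each one.

\subsection{Laplace's method and the limit law}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=L_N$, $t=L_N/N$ and $\rho_N=\mu_{N,L_N}$. Fix $x\in(0,1)$ and put
\[
  s=-\chi_\tau(-x)=\frac{x}{1-x}\exp\Bigl(\frac{\tau}{1-x}\Bigr),
  \qquad
  \pi_k=\frac{s^ke_k}{\sum_{l=0}^Ns^le_l}.
\]
The $\pi_k$ are random probability weights on $\{0,\ldots,N\}$. The logarithmic
derivative of \eqref{eq:charpoly} gives
\begin{equation}\label{eq:mean}
  -\psi_{\rho_N}(-s)=\frac1N\sum_{i=1}^N\frac{s\lambda_i}{1+s\lambda_i}
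  =\sum_{k=0}^N\frac kN\,\pi_k .
\end{equation}
We show that these weights concentrate at $k/N=x$.

\emph{Step 1. The expected terms.} For $y\in[0,1]$ let
\[
  h_t(y)=y\log s+H(y)+t\log(1-y),
  \qquad H(y)=-y\log y-(1-y)\log(1-y),
\]
with $\log0=-\infty$ and $0\log0=0$. The binomial coefficient $\binom Nk$ lies
between $\eur^{NH(k/N)}/(N+1)$ and $\eur^{NH(k/N)}$. By Lemma~\ref{lem:minors},
\begin{equation}\label{eq:entropy}
  \frac{\eur^{Nh_t(k/N)}}{N+1}\le s^k\,\E e_k\le\eur^{Nh_t(k/N)}.
\end{equation}
Each $h_t$ is strictly concave, and by the choice of $s$,
\[
  h_\tau'(x)=\log s-\log\frac{x}{1-x}-\frac{\tau}{1-x}=0 .
\]
Fix $0<\varepsilon<\min\{x,1-x\}$ and put $j=\lfloor xN\rfloor$. We have
$h_\tau(x\pm\varepsilon)<h_\tau(x)$, while $t\to\tau$ and $j/N\to x$. So there
is $\delta>0$ such that, for all large $N$, the inequality
$h_t(y)\le h_t(j/N)-\delta$ holds at $y=x\pm\varepsilon$. By concavity it then
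holds whenever $|y-x|\ge\varepsilon$. Thus \eqref{eq:entropy} gives
\[
  \E Y\le(N+1)^2\eur^{-\delta N}s^j\,\E e_j,
  \qquad\text{where }Y=\sum_{|k/N-x|>\varepsilon}s^ke_k .
\]

\emph{Step 2. The random terms.} Let
$\theta_N=\sum_{|k/N-x|>\varepsilon}\pi_k$. Then $\theta_N\le1$ and
$\theta_N\le Y/(s^je_j)$, so $\theta_N\le\sqrt{Y/(s^je_j)}$. By
Cauchy--Schwarz,
\[
  (\E\theta_N)^2\le\E Y\cdot s^{-j}\,\E e_j^{-1}
  \le(N+1)^2\eur^{-\delta N}\,\E e_j\cdot\E e_j^{-1}.
\]
The product $\E e_j\cdot\E e_j^{-1}$ stays bounded by Lemma~\ref{lem:minors},
since $L/(N-j-2)\to\tau/(1-x)$. Hence $\sum_N\E\theta_N<\infty$, and
$\theta_N\to0$ almost surely. The right side of \eqref{eq:mean} is within
$\varepsilon+\theta_N$ of $x$. Letting $\varepsilon\to0$ along a sequence, we
obtain
\begin{equation}\label{eq:limit}
  \psi_{\rho_N}\bigl(\chi_\tau(-x)\bigr)\longrightarrow-x
  \qquad\text{almost surely.}
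\end{equation}

\emph{Step 3. The limit law.} Almost surely, \eqref{eq:limit} holds for all of
$x=\frac12,\frac13,\ldots$ at once. Fix such an outcome. Probability measures
on $[0,1]$ form a weakly compact set; let $\rho$ be any subsequential limit of
$(\rho_N)$. The function $\psi_\rho(\chi_\tau(w))-w$ is analytic near $0$ and
vanishes at $w=-\frac12,-\frac13,\ldots$, so $\rho$ satisfies \eqref{eq:S}.
This proves that $\mu_\tau$ exists. By Theorem~\ref{thm:erlang} all
subsequential limits coincide, so $\rho_N\to\mu_\tau$.

In particular $\tr(B_L^\dagger B_L)^p\to m_p(\tau)$ almost surely for every
$p$. These traces lie in $[0,1]$, so bounded convergence gives both the $L^2$
convergence and the convergence of the expected products.
\end{proof}

%-----------------------------------------------------------------------
\section{Bias and variance}\label{sec:rate}
%-----------------------------------------------------------------------

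For Proposition~\ref{prop:rate} we do add the factors one at a time, as in
\cite{Beenakker,Lee}. Lee observes that the limiting moment series is constant
along the curves $t\mapsto\chi_t(w)$. We evaluate the finite-$N$ series along
these curves, so that a single scalar recursion controls the bias and variance
of all moments. This is the method of characteristics, familiar from the study
of Wigner matrices; see, for example, \cite{vSW}.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
All implied constants are absolute. Let $A_n=B_nB_n^\dagger$, which has the
same eigenvalues as $B_n^\dagger B_n$, and let $\psi_n=\psi_{\mu_{N,n}}$. Write
$\E_n$ for expectation given the first $n$ pairs. On the disc
$|\zeta|\le\frac14$, every probability measure $\rho$ on $[0,1]$ satisfies
$|\psi_\rho|\le\frac13$ and $\psi_\rho',\psi_\rho''=O(1)$.

\emph{Step 1. Adding one factor.} Let $u=u_{n+1}$ and
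$q(\zeta)=u^\dagger(I-\zeta A_n)^{-1}u$. By \eqref{eq:model} and the
determinant formula for a rank-one perturbation,
\[
  \det(I-\zeta A_{n+1})=\det\bigl(I-\zeta A_n(I-uu^\dagger)\bigr)
  =q(\zeta)\det(I-\zeta A_n).
\]
Taking logarithmic derivatives gives $N(\psi_{n+1}-\psi_n)=-\zeta q'/q$.

Put $g=\E_nq=1+\psi_n$. For $|\zeta|\le\frac14$, both $q$ and $g$ are within
$\frac13$ of $1$. The squared moduli $d_1,\ldots,d_N$ of the coordinates of $u$
in an orthonormal eigenbasis of $A_n$ over $\F$ have the Dirichlet law with all
parameters $\beta/2$. So, for complex numbers $c_1,\ldots,c_N$ with average
$c$,
\[
  \E_n\Bigl|\sum_ic_id_i-c\Bigr|^2=\frac{\sum_i|c_i-c|^2}{N(1+\beta N/2)}.
\]
Hence $q$ and $q'$ have conditional variance $O(N^{-1})$. So does $Z=q'g-qg'$,
which has conditional mean zero. The identity
\[
  \frac{q'}{q}-\frac{g'}{g}=\frac{Z}{qg}=\frac{Z}{g^2}-\frac{Z(q-g)}{qg^2}
\]
and Cauchy--Schwarz now show that, for each $|\zeta|\le\frac14$,
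\begin{equation}\label{eq:step}
  N\bigl(\psi_{n+1}(\zeta)-\psi_n(\zeta)\bigr)
  =-\frac{\zeta\psi_n'(\zeta)}{1+\psi_n(\zeta)}+\xi_n,
  \qquad |\E_n\xi_n|+\E_n|\xi_n|^2=O(N^{-1}).
\end{equation}

\emph{Step 2. Following a characteristic.} Let $t=L/N$, fix $z$ with
$|z|=\frac14$, and put $w=\psi_{\mu_t}(z)$, so that $|w|\le\frac13$. The
identity $\chi_t\circ\psi_{\mu_t}=\mathrm{id}$ holds near $0$ by \eqref{eq:S}.
It extends to the open disc of radius $\frac12$, where $|\psi_{\mu_t}|<1$.
Hence $\chi_t(w)=z$. For $0\le n\le L$ define
\[
  z_n=\chi_{n/N}(w)=z\exp\Bigl(-\frac{L-n}{N(1+w)}\Bigr),
  \qquad D_n=N\bigl(\psi_n(z_n)-w\bigr).
\]
Then $|z_n|\le\frac14$, because $\operatorname{Re}(1+w)>0$. Also $D_0=0$,
because $\psi_0(\zeta)=\zeta/(1-\zeta)$ and $z_0=w/(1+w)$.

For $n<L$ take $\zeta=z_{n+1}$, so that $N(\zeta-z_n)=\zeta/(1+w)+O(N^{-1})$.
By \eqref{eq:step} and Taylor's formula for $\psi_n$,
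\[
  D_{n+1}=D_n+r_n+\xi_n,
  \qquad
  r_n=\zeta\psi_n'(\zeta)\Bigl(\frac1{1+w}-\frac1{1+\psi_n(\zeta)}\Bigr)
  +O(N^{-1}),
\]
where $r_n$ depends only on the first $n$ pairs. Since
$\psi_n(\zeta)-w=D_n/N+O(N^{-1})$, we have $r_n=O((1+|D_n|)/N)$. Expanding the
square and using the bounds in \eqref{eq:step} gives, with an absolute constant
$K$,
\[
  1+\E_n|D_{n+1}|^2\le\Bigl(1+\frac KN\Bigr)\bigl(1+|D_n|^2\bigr).
\]
Therefore $\E|D_L|^2\le\eur^{Kt}$, that is,
\[
  \E\bigl|\psi_L(z)-\psi_{\mu_t}(z)\bigr|^2\le\frac{\eur^{Kt}}{N^2}
  \qquad\text{for all }|z|=\tfrac14 .
\]
By Parseval's identity, the average of the left side over this circle is
\[
  \sum_{p\ge1}16^{-p}\,\E\bigl|\tr(B_L^\dagger B_L)^p-m_p(t)\bigr|^2 ,
\]
and the proposition follows.
\end{proof}

%-----------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{AFPU}
O.~Arizmendi, K.~Fujie, D.~Perales, and Y.~Ueda,
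\emph{$S$-transform in finite free probability}, arXiv:2408.09337.

\bibitem{Beenakker}
C.~W.~J. Beenakker,
\emph{Entropy and singular-value moments of products of truncated random
unitary matrices}, arXiv:2501.11085.

\bibitem{DeSa}
C.~De~Sa, T.~D. Ahle, Y.~Bulatov, and C.~R\'e,
\emph{Stochastic optimization under power-law spectra: tight bounds and
shuffling analysis}, arXiv:2609.36271.

\bibitem{Forrester}
P.~J. Forrester,
\emph{Asymptotics of finite system Lyapunov exponents for some random matrix
ensembles}, arXiv:1501.05702.

\bibitem{Gessel}
I.~M. Gessel, \emph{Lagrange inversion},
J. Combin. Theory Ser. A \textbf{144} (2016), 212--249.

\bibitem{HaninPaouris}
B.~Hanin and G.~Paouris,
\emph{Non-asymptotic results for singular values of Gaussian matrix products},
Geom. Funct. Anal. \textbf{31} (2021), 268--324.

\bibitem{JKM}
J.~Jalowy, Z.~Kabluchko, and A.~Marynych,
\emph{Zeros and exponential profiles of polynomials I: Limit distributions,
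finite free convolutions and repeated differentiation}, arXiv:2504.11593.

\bibitem{Kabluchko}
Z.~Kabluchko,
\emph{Zero distribution of multiplicative Hermite and Laguerre polynomials},
arXiv:2511.01456.

\bibitem{Lee}
J.~H. Lee, \emph{Double-scaling limits for monitored Haar products},
arXiv:2607.05693.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava,
\emph{Finite free convolutions of polynomials},
Probab. Theory Related Fields \textbf{182} (2022), 807--848.

\bibitem{Newman}
C.~M. Newman,
\emph{The distribution of Lyapunov exponents: exact results for random
matrices}, Comm. Math. Phys. \textbf{103} (1986), 121--126.

\bibitem{Reddy}
N.~K. Reddy,
\emph{Equality of Lyapunov and stability exponents for products of isotropic
random matrices}, arXiv:1601.02888.

\bibitem{vSW}
P.~von Soosten and S.~Warzel,
\emph{Random characteristics for Wigner matrices}, arXiv:1906.10677.

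\bibitem{VFO}
W.~Van~Assche, G.~Fano, and F.~Ortolani,
\emph{Asymptotic behaviour of the coefficients of some sequences of
polynomials}, SIAM J. Math. Anal. \textbf{18} (1987), 1597--1615.

\end{thebibliography}

\end{document}
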